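# A Short Proof of the Complexity Bounds for Fast Alternating Linearization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Ma and Scheinberg proved that their fast alternating linearization method with skipping steps minimizes the sum of a smooth and a nonsmooth convex function to accuracy $\epsilon$ in $O(1/\sqrt{\epsilon})$ iterations, with a bound that improves at every step that is not skipped. We give a short, self-contained proof of this bound, with the same constants. We attach a weight to a step and show that weights add when steps are composed. An iteration of either kind then satisfies one inequality, which we use at one point. No case analysis of the skipping pattern is needed, and the bound for the unaccelerated method follows from additivity alone.

## 1. Introduction

This note concerns first-order methods for the problem

$$\min_x\ F(x)\equiv f(x)+g(x). \tag{1.1}$$

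Throughout, $f,g:\mathbb R^n\to\mathbb R$ are convex, $\nabla f$ is Lipschitz continuous with constant $L(f)$, and $x^*$ is a minimizer of $F$. A point $y$ is *$\epsilon$-optimal* if $F(y)-F(x^*)\le\epsilon$.

Alternating linearization methods fix $\mu>0$ and minimize in turn, over the first argument, the functions

$$
\begin{aligned}
\mathcal L_\mu(x,z;\lambda)&:=f(x)+g(z)-\langle\lambda,x-z\rangle+\tfrac1{2\mu}\|x-z\|^2,\qquad \lambda\in-\partial g(z),\\
Q_f(y,x)&:=g(y)+f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\mu}\|y-x\|^2 .
\end{aligned}
$$

**Example. Sparse least squares.** For $f(x)=\frac12\|Ax-b\|^2$ and $g(x)=\rho\|x\|_1$, the first subproblem is a linear system and the second is a soft thresholding.

An early method of this kind is due to Kiwiel, Rosa and Ruszczyński [11]. Goldfarb, Ma and Scheinberg [7] obtained complexity bounds by building on Nesterov's acceleration [12] and on FISTA, its composite version due to Beck and Teboulle [3]. When $g$ is nonsmooth, $\mathcal L_\mu$ may lie below $F$ at its minimizer, and their algorithms then discard, or *skip*, that minimizer. The main result of [7], Theorem 3.4, bounds the error of the accelerated method in terms of the number of steps that are not skipped. Its proof treats four transitions between kinds of steps and then runs an induction over blocks of steps of the same kind.

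The closest later work is that of Scheinberg, Goldfarb and Bai [13]. They let the prox parameter both increase and decrease, in FISTA and in fast alternating linearization, and obtain bounds in terms of an average parameter. Iutzeler and Malick [10] study the related idea of extrapolating after every second proximal gradient step.

**Our contribution.** We prove both complexity theorems of [7] by composing the two halves of an iteration *before* choosing a point with which to compare the iterates. The composite satisfies the same inequality as each half, with twice the weight. After that, the kind of an iteration enters the proof only as a number.

The tools have precedents, and what we add is the reduction that lets them be used once for all cases.

- Lemma 2.2(i) is the inequality of [3, Lemma 2.3] and [7, Lemma 2.2]. We prove it by strong convexity, as in [14] and [2, Theorem 10.16].
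- Lemma 2.2(ii) isolates a summation familiar from Güler's analysis of the proximal point method [8]. Two instances of it are (3.5) and (3.8) of [7].
- Comparing with a convex combination of $x^*$ and the previous iterate is a standard device [14, 4, 2, 1]. Chewi [5] points out that acceleration needs only the one-step inequality.
- Sums of square roots of step sizes appear in [9] and [13].

We quote only two textbook facts [2, Lemma 5.7 and Theorem 5.25].

**(A)** If $\nabla h$ is $L$-Lipschitz, then $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**(B)** If $Q:\mathbb R^n\to\mathbb R$ is $\frac1\mu$-strongly convex, then it has a unique minimizer $p$, and $Q(u)\ge Q(p)+\frac1{2\mu}\|p-u\|^2$ for all $u$.

**Organization.** Section 2 introduces weights and treats the basic method. Section 3 proves the main theorem. Section 4 compares the proof with earlier ones, Section 5 applies it to more than two functions, and Section 6 concludes.

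## 2. Alternating Linearization Methods

The basic method is Algorithm 4 of [7]. We make explicit the condition on $\lambda^0$ that the proof in [7] also uses.

> **Algorithm 1: ALM with skipping steps (ALM-S).**
> Choose $\mu>0$, $y^0=x^0$ and $\lambda^0\in-\partial g(y^0)$. For $k=1,2,\dots$:
>
> 1. $x^k:=\arg\min_x\mathcal L_\mu(x,y^{k-1};\lambda^{k-1})$.
> 2. If $F(x^k)>\mathcal L_\mu(x^k,y^{k-1};\lambda^{k-1})$, set $x^k:=y^{k-1}$.
> 3. $y^k:=\arg\min_yQ_f(y,x^k)$.
> 4. $\lambda^k:=\nabla f(x^k)+(y^k-x^k)/\mu$.

Here and in Section 3, an iteration is *skipping* if the minimizer of $\mathcal L_\mu$ is discarded, and *regular* otherwise. We write $r(k)$ for the number of regular iterations among the first $k$.

**Definition 2.1.** Let $w>0$. We say that the step from $v$ to $p$ has *weight* $w$, and write $v\xrightarrow{w}p$, if

$$2\mu w\,\bigl(F(p)-F(u)\bigr)\le\|v-u\|^2-\|p-u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{2.1}$$

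**Lemma 2.2.**

*(i) Let $m:\mathbb R^n\to\mathbb R$ be convex with $m\le F$, and let $p$ minimize $Q:=m+\frac1{2\mu}\|\cdot-v\|^2$. If $F(p)\le Q(p)$, then $v\xrightarrow{1}p$.*

*(ii) If $z\xrightarrow{a}x$ and $x\xrightarrow{b}y$, then $z\xrightarrow{a+b}y$.*

*Proof.* (i) By the hypotheses and (B),

$$F(p)+\tfrac1{2\mu}\|p-u\|^2\le Q(p)+\tfrac1{2\mu}\|p-u\|^2\le Q(u)\le F(u)+\tfrac1{2\mu}\|v-u\|^2 .$$

(ii) Taking $u=x$ in the inequality for the second step gives $F(y)\le F(x)$. So we may replace $F(x)$ by $F(y)$ in the inequality for the first step. Now add the two inequalities; the terms $\|x-u\|^2$ cancel. ∎

**Corollary 2.3.** *Let $\mu\le1/L(f)$ and let $y$ minimize $Q_f(\cdot,x)$. Then $x\xrightarrow{1}y$. If, in addition, $\lambda\in-\partial g(z)$, $x$ minimizes $\mathcal L_\mu(\cdot,z;\lambda)$ and $F(x)\le\mathcal L_\mu(x,z;\lambda)$, then $z\xrightarrow{2}y$.*

*Proof.* Linearizing $f$ or $g$ gives a convex minorant of $F$, so both subproblems have the form in Lemma 2.2(i). By (A), $F(y)\le Q_f(y,x)$, and hence $x\xrightarrow{1}y$. The additional hypotheses give $z\xrightarrow{1}x$, and the weights add. ∎

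Thus the weight of an iteration is the number of subproblem solutions that it keeps.

**Theorem 2.4** ([7, Theorem 2.3]). *If $\mu\le1/L(f)$, then for all $k\ge1$ Algorithm 1 gives*

$$F(y^k)-F(x^*)\le\frac{\|x^0-x^*\|^2}{2\mu\,(k+r(k))}.$$

*In particular, if also $\mu\ge1/(\beta L(f))$, then $y^k$ is $\epsilon$-optimal once $k\ge\beta L(f)\|x^0-x^*\|^2/(2\epsilon)$.*

*Proof.* The optimality condition for line 3 says that $\lambda^k\in-\partial g(y^k)$. So Corollary 2.3 applies to every iteration, and Lemma 2.2(ii) gives $y^0\xrightarrow{k+r(k)}y^k$. Take $u=x^*$ in (2.1). ∎

## 3. Fast Alternating Linearization Methods

The fast method starts iteration $k$ from an extrapolated point $z^k$. Put $w_k=2$ if iteration $k$ is regular and $w_k=1$ if it is skipping. The extrapolation rule is

$$t_k:=\frac{1+\sqrt{1+4(w_{k-1}/w_k)\,t_{k-1}^2}}2,\qquad z^k:=y^{k-1}+\frac{t_{k-1}-1}{t_k}\,(y^{k-1}-y^{k-2}). \tag{3.1}$$

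> **Algorithm 2: Fast ALM with skipping steps (FALM-S).**
> Choose $\mu>0$ and $y^{-1}=y^0=x^0$, and set $t_0=0$, $w_0=1$. For $k=1,2,\dots$:
>
> 1. Set $w_k:=2$, compute $t_k,z^k$ by (3.1), and choose $\lambda^k\in-\partial g(z^k)$.
> 2. $x^k:=\arg\min_x\mathcal L_\mu(x,z^k;\lambda^k)$.
> 3. If $F(x^k)>\mathcal L_\mu(x^k,z^k;\lambda^k)$, set $w_k:=1$, recompute $t_k,z^k$ by (3.1), and set $x^k:=z^k$.
> 4. $y^k:=\arg\min_yQ_f(y,x^k)$.

This is Algorithm 7 of [7] with its four formulas for $t_k$ written as one. Indeed, the coefficient $4w_{k-1}/w_k$ is $8$ for a skipping step after a regular one, $2$ for a regular step after a skipping one, and $4$ otherwise. The initialization gives $t_1=1$ and $z^1=x^0$. Remark 3.3 discusses how a skipping step is recognized. Below, $w_k$, $t_k$ and $z^k$ denote the values at the end of iteration $k$.

**Theorem 3.1** ([7, Theorem 3.4]). *Let $\alpha=\sqrt2-1$. Put $\hat r(k)=r(k)+1$ if the first iteration is regular, and $\hat r(k)=r(k)$ otherwise. If $\mu\le1/L(f)$, then for all $k\ge1$ Algorithm 2 gives*

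$$F(y^k)-F(x^*)\le\frac{2\|x^0-x^*\|^2}{\mu\,\bigl(k+1+\alpha\hat r(k)\bigr)^2}. \tag{3.2}$$

*In particular, $F(y^k)\to F(x^*)$. If also $\mu\ge1/(\beta L(f))$, then $y^k$ is $\epsilon$-optimal for every $k\geq 1$ with $k\ge\lfloor\sqrt{C/\epsilon}\rfloor$, where $C=2\beta L(f)\|x^0-x^*\|^2$.*

*Proof.* By Corollary 2.3, $z^k\xrightarrow{w_k}y^k$. By (3.1), $t_k\ge1$ and $w_kt_k(t_k-1)=w_{k-1}t_{k-1}^2$. After translating the variable and subtracting a constant from $F$, we may assume that $x^*=0$ and $F(x^*)=0$.

Let $u=(1-1/t_k)\,y^{k-1}$, so that $F(u)\le(1-1/t_k)F(y^{k-1})$ by convexity. With $q^k:=t_ky^k-(t_k-1)y^{k-1}$ we have $t_k(y^k-u)=q^k$ and, by (3.1), $t_k(z^k-u)=q^{k-1}$. Multiplying (2.1) by $t_k^2$ therefore gives

$$
\begin{aligned}
2\mu w_kt_k^2F(y^k)+\|q^k\|^2&\le2\mu w_kt_k^2F(u)+\|q^{k-1}\|^2\\
&\le2\mu w_{k-1}t_{k-1}^2F(y^{k-1})+\|q^{k-1}\|^2 .
\end{aligned}\tag{3.3}
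$$

Since $t_0=0$ and $q^0=x^0$, it follows that $2\mu w_kt_k^2F(y^k)\le\|x^0\|^2$.

Dropping the $1$ under the root in (3.1) shows that $2\sqrt{w_k}\,t_k\ge\sqrt{w_k}+2\sqrt{w_{k-1}}\,t_{k-1}$. As $t_1=1$, we get $2\sqrt{w_k}\,t_k\ge\sqrt{w_1}+\sum_{i=1}^k\sqrt{w_i}$. Hence, in the original coordinates,

$$F(y^k)-F(x^*)\le\frac{2\|x^0-x^*\|^2}{\mu\,\bigl(\sqrt{w_1}+\sum_{i=1}^k\sqrt{w_i}\bigr)^2}. \tag{3.4}$$

Of the $k+1$ square roots in (3.4), exactly $\hat r(k)$ equal $1+\alpha$ and the others equal $1$. This proves (3.2). If $\mu\ge1/(\beta L(f))$, the right side of (3.2) is at most $C/(k+1)^2$, which is at most $\epsilon$ when $k\ge\lfloor\sqrt{C/\epsilon}\rfloor$. ∎

**Corollary 3.2** ([7, Corollaries 2.4 and 3.5]). *Suppose that $\nabla g$ is also Lipschitz continuous, with constant $L(g)$, and that $\mu\le1/\max\{L(f),L(g)\}$. Then no step is skipped, so Algorithms 1 and 2 are the methods ALM and FALM of [7]. Their errors $F(y^k)-F(x^*)$ are at most, respectively,*

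$$\frac{\|x^0-x^*\|^2}{4\mu k}\qquad\text{and}\qquad\frac{\|x^0-x^*\|^2}{\mu(k+1)^2}.$$

*Proof.* Applying (A) to $g$ gives $F\le\mathcal L_\mu(\cdot,z;-\nabla g(z))$ for every $z$. Put $r(k)=k$ in Theorem 2.4 and $w_i=2$ in (3.4). ∎

**Remark 3.3.** In [7], "line 3 discards $x^k$" and "$x^k=z^k$" are used interchangeably, in the algorithm and in its analysis. The two events differ only when line 2 itself returns $z^k$. Then $\nabla f(z^k)=\lambda^k\in-\partial g(z^k)$, so $y^k=z^k$ solves (1.1) exactly and one can stop. If the run is continued, Algorithm 2 treats this iteration as regular, and Theorem 3.1 still applies.

**Remark 3.4.** The derivation of (3.4) uses only the convexity of $F$, the rule (3.1) with its initialization, and the relations $z^k\xrightarrow{w_k}y^k$. It is valid for arbitrary positive weights, including weights that depend on the iterates.

## 4. Comparison with Earlier Proofs

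The table lists the parts of the analysis in [7] and what replaces each of them.

| Task | In [7] | Here |
|---|---|---|
| One subproblem | Lemma 2.2, formulas (2.7)–(2.12) | One chain of inequalities |
| Basic method | Theorem 2.3, formulas (2.14)–(2.24), with two index sets | $y^0\xrightarrow{k+r(k)}y^k$ |
| Decrease of the potential | Lemma 3.2, formulas (3.2)–(3.13), with four cases and two comparison points | Inequality (3.3), with one comparison point |
| Growth of $t_k$ | Lemma 3.3, with four bounds and an induction over odd and even blocks (half of it left to the reader) | One telescoping inequality |
| First iteration and final bound | A separate initial estimate and two final cases | $t_0=0$ and a count of the terms in (3.4) |

Two choices account for most of the savings. First, Lemma 2.2(ii) leaves $u$ free, so the two halves of an iteration are combined once, instead of once for each comparison point and each algorithm. Second, we follow $\sqrt{w_k}\,t_k$ in place of $t_k$. The sequence $t_k$ is multiplied or divided by about $\sqrt2$ whenever the kind of step changes, which is what leads to the blocks in [7]. The rescaled sequence grows by at least $\sqrt{w_k}/2$ at every step.

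A rescaling of this second kind is already used in [13] for the backtracking variants. As we recall it (we have not rechecked the full text), that analysis keeps the scheme of [3, 7]: each subproblem is compared with two points, and the weighted sum of the results is rearranged into a difference of squares. Lemma 2.2(ii) and (3.3) remove that computation.

When every step is skipped, Algorithm 2 is FISTA and (3.2) is the bound of [3]. The only argument that our proof adds to the textbook proof of that special case ([2, Theorem 10.34], [1, Appendix A]) is the three-sentence proof of Lemma 2.2(ii).

## 5. An Application

Additivity is not limited to two subproblems. Let $F=f_1+\dots+f_K$ with $K\ge2$, where each $f_j$ is convex with an $L$-Lipschitz gradient, and let $\mu=1/((K-1)L)$. Use (3.1) with all weights equal to $K$, and obtain $y^k:=p^K$ from $p^0:=z^k$ by the Gauss–Seidel sweep

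$$p^j:=\arg\min_p\Bigl\{f_j(p)+\sum_{i\ne j}\bigl(f_i(p^{j-1})+\langle\nabla f_i(p^{j-1}),p-p^{j-1}\rangle\bigr)+\tfrac1{2\mu}\|p-p^{j-1}\|^2\Bigr\},\qquad j=1,\dots,K.$$

By (A) and Lemma 2.2, $p^{j-1}\xrightarrow{1}p^j$ for each $j$, and so $z^k\xrightarrow{K}y^k$. Remark 3.4 then gives

$$F(y^k)-F(x^*)\le\frac{2(K-1)L\,\|x^0-x^*\|^2}{K\,(k+1)^2}.$$

This is $K$ times smaller than the bound for the Jacobi-type method of Goldfarb and Ma [6, Theorem 3.2]. In exchange, the subproblems must be solved in sequence, and each requires new gradients.

## 6. Conclusion

An iteration of alternating linearization is a step of weight one or two, according to the number of subproblem solutions it keeps. The error bound for the basic method is governed by the sum of these weights, and the bound for the fast method by the square of the sum of their square roots. The two complexity theorems of [7], with their exact constants, follow by evaluating these sums.
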